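# The Price of Random Search: Tight Dimension-Free Bounds for Weakly Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search is a natural way to handle a nonconcave inner maximization. We determine its cost for minimax objectives that are Lipschitz and weakly convex in the outer variable. Of the inner variable we assume only that a random point is $s$-optimal with probability at least of order $s^\delta$. The goal is an $\epsilon$-stationary point of the Moreau envelope of the max-function, in unrestricted dimension.

Over compact convex sets, the first-order oracle complexity is of order $\epsilon^{-4-2\delta}$, and gradient descent with random search (GDRS) attains it for every $\delta>0$. The lower bound holds for all randomized algorithms, even if the max-function is smooth on the feasible set. Without constraints, and with an oracle that returns convex models of prox-linear type, there is a phase transition. The complexity is of order $\epsilon^{-2-4\delta}$ for $\delta<1$, $\epsilon^{-6}/\log(1/\epsilon)$ for $\delta=1$, and $\epsilon^{-4-2\delta}$ for $\delta>1$. For objectives that are smooth in the outer variable, these upper bounds need only values and gradients.

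## 1 Introduction

Many learning problems take the form $\min_\theta\max_\lambda\Phi(\theta,\lambda)$, with $\Phi$ neither convex in $\theta$ nor concave in $\lambda$. Yang, Kiyavash, Song and He [1] arrive at such a problem when fitting microscopic models to macroscopic data. Following Ermol'ev and Gaivoronskii [2], they solve it by GDRS, which draws $m$ random candidates for $\lambda$, keeps the best, and takes a projected gradient step in $\theta$. If a candidate is $s$-optimal with probability of order $s^\delta$, their analysis gives an $\epsilon$-stationary point after $\tilde O(\epsilon^{-4-2\delta})$ evaluations. We ask how far this bound can be lowered.

**Why might it be loose?** It multiplies two costs: $\epsilon^{-4}$ subgradient steps, and $\epsilon^{-2\delta}$ draws per step. Such products need not be optimal. The maximum of $N$ convex Lipschitz functions can be minimized with $\tilde O(N\epsilon^{-2/3}+\epsilon^{-8/3})$ evaluations, against $N\epsilon^{-2}$ for the subgradient method [3]. Moreover, [1] assumes a smooth max-function, which suggests that $\epsilon^{-2}$ steps should be enough.

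**Why is a lower bound difficult?** Every sampled function lies below the max-function everywhere, and is often close to it at any given point. Such samples can be much more informative than unbiased noisy gradients. The sampling condition also holds at every scale $s$, so an algorithm with a large budget sees some extremely accurate samples.

**What is known.** Earlier results are of two kinds.

- **Sampling the inner variable.** Scenario methods approximate the max-function uniformly, using covering numbers or regularity in $\lambda$ [4, 5]. Closest to our question, Gladin, Popova and Babinskii [6] study a convex maximum of $N$ functions, $k$ of which are nearly active. They prove an upper bound of $\tilde O((N/k)\epsilon^{-2})$ and a lower bound of $\Omega(N/k)$, which leaves the dependence on $\epsilon$ open.
- **Lower bounds for stationarity.** Order $\epsilon^{-4}$ calls are needed for smooth problems with unbiased gradient noise [7], and for deterministic methods on weakly convex problems [8]. Lower bounds for nonconvex-concave problems appear in [9]. These results do not involve the exponent $\delta$.

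**Contributions.** For Lipschitz, weakly convex objectives in unrestricted dimension, we prove bounds that match up to constant factors.

| Domain and oracle | $\delta<1$ | $\delta=1$ | $\delta>1$ |
|---|---|---|---|
| Compact convex; first-order or model oracle | $\epsilon^{-4-2\delta}$ | $\epsilon^{-6}$ | $\epsilon^{-4-2\delta}$ |
| Whole space; model oracle | $\epsilon^{-2-4\delta}$ | $\epsilon^{-6}/\log(1/\epsilon)$ | $\epsilon^{-4-2\delta}$ |

The upper bound $\epsilon^{-4-2\delta}$ is essentially that of [1]. To our knowledge, all the lower bounds and the two smaller upper bounds are new. For $\delta<1$, constraints therefore change the exponent, even though the feasible set is known and projections are free.

## 2 Minimax Optimization with Random Search

### 2.1 Problem Setting

Let $\Theta\subseteq\mathbb R^n$ be a known closed convex set containing $0$, and let $Q$ be a known distribution on a set $\Lambda$. For $\Phi:\Theta\times\Lambda\to\mathbb R$, define
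$$\phi(\theta)=\max_{\lambda\in\Lambda}\Phi(\theta,\lambda),\qquad \mathrm{gap}(\theta,\lambda)=\phi(\theta)-\Phi(\theta,\lambda).$$
A function $f$ is $L$-weakly convex if $f+\frac L2\|\cdot\|^2$ is convex. All functions and selections are taken to be measurable.

**Assumption 1.** *(i) Each $\Phi(\cdot,\lambda)$ is $K$-Lipschitz and $L$-weakly convex on $\Theta$. (ii) $\phi(0)-\inf_\Theta\phi\le\Delta$. (iii) For all $\theta\in\Theta$ and $0\le s\le D$,*
$$Q\{\lambda:\mathrm{gap}(\theta,\lambda)\le s\}\ge(s/D)^\delta.$$

Here $\delta$ is the critical order $\delta_q$ of [1]. Weak convexity of $\Phi(\cdot,\lambda)$ is not among the assumptions listed in [1], but it is the property used in inequality (22) of that paper.

As in [1, 10], put $\nu=1/(2L)$ and $\phi_\nu(\theta)=\min_{z\in\Theta}\{\phi(z)+L\|z-\theta\|^2\}$. A point $\theta\in\Theta$ is *$\epsilon$-stationary* if $\|\nabla\phi_\nu(\theta)\|\le\epsilon$.

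**Example 1** (Accurate values, inaccurate gradients). *Let $\Theta$ be the nonnegative part of the unit ball. Let $\Phi(\theta,0)=0$ and $\Phi(\theta,j)=-K\theta_j$ for $1\le j\le n$, with $Q$ uniform on $\{0,\dots,n\}$. Then $\phi=0$ on $\Theta$, and the mean gap is at most $K/\sqrt n$. Yet all but one of the gradients have norm $K$.*

Our constrained lower bound uses errors of this kind to hide the descent direction.

### 2.2 Oracles

At $(\theta,\lambda)\in\Theta\times\Lambda$, a **first-order oracle** returns $\Phi(\theta,\lambda)$ and a subgradient. By this we mean a vector $g$ with $\|g\|\le K$ and
$$\Phi(z,\lambda)\ge\Phi(\theta,\lambda)+\langle g,z-\theta\rangle-\tfrac L2\|z-\theta\|^2\qquad(z\in\Theta).\tag{1}$$
A **model oracle**, in the spirit of Davis and Drusvyatskiy [10], also returns a continuous convex function $\mathcal M_{\theta,\lambda}$ with
$$|\mathcal M_{\theta,\lambda}(z)-\Phi(z,\lambda)|\le\tfrac L2\|z-\theta\|^2\qquad(z\in\Theta).\tag{2}$$
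If $\Phi(\cdot,\lambda)$ is $L$-smooth, its linearization is such a model. For a convex Lipschitz function of a smooth map, one can use the prox-linear model.

The oracle is part of the instance. An algorithm may be randomized and may choose both $\theta$ and $\lambda$ adaptively. In particular, it may reuse old values of $\lambda$ or ignore $Q$. The *complexity* of a class is the least number of calls with which some algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, on every instance in every dimension.

## 3 Optimal Methods for Random Search

### 3.1 Using All the Candidates

GDRS uses only the best candidate in each batch. Algorithm 1 applies the model-based step of [10] to the maximum over the whole batch. What is new is the batch size for which we prove that it works.

---

**Algorithm 1** Model Descent with Random Search

1. **Input:** batch size $m$ and horizon $T$. Set $\theta^{(1)}=0$.
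2. **for** $k=1,\dots,T$ **do**
3. &emsp;Draw $\lambda_1,\dots,\lambda_m$ independently from $Q$.
4. &emsp;Set $\theta^{(k+1)}=\arg\min_{z\in\Theta}\{\max_i\mathcal M_{\theta^{(k)},\lambda_i}(z)+\frac{3L}2\|z-\theta^{(k)}\|^2\}$.
5. **Output:** one of $\theta^{(1)},\dots,\theta^{(T)}$, chosen uniformly.

---

### 3.2 Complexity Analysis

Write
$$\kappa=\frac K\epsilon,\qquad N_0=\frac{L\Delta}{\epsilon^2}\Big(\frac{LD}{\epsilon^2}\Big)^{\delta},\qquad
\rho_\delta(\kappa)=\begin{cases}\kappa^{2\delta},&\delta<1,\\ \kappa^2/\log\kappa,&\delta=1,\\ \kappa^2,&\delta>1.\end{cases}$$
The symbol $\asymp$ hides factors that depend only on $\delta$.

**Theorem 1** (Complexity of random search). *For every $\delta>0$ there is $c_\delta>0$ such that the following holds whenever $L\Delta\le K^2$ and $\epsilon^2\le c_\delta L\min\{\Delta,D\}$.*

(i) *Under Assumption 1 with compact $\Theta$, the complexity is $\asymp N_0\kappa^2$ for either oracle. It is attained by GDRS with a constant step size and a uniformly chosen output iterate. The lower bound holds even if $\Theta$ is a full-dimensional polytope, $Q$ is uniform on $[0,1]$, each $\Phi(\cdot,\lambda)$ is continuously differentiable, and $\phi$ is $L$-smooth on $\Theta$.*

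(ii) *Under Assumption 1 with $\Theta=\mathbb R^n$, the complexity for the model oracle is $\asymp N_0\rho_\delta(\kappa)$. It is attained by Algorithm 1 for $\delta\le1$ and by GDRS for $\delta>1$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

In the hard instances, the probability of a gap at most $s$ has exact order $s^\delta$ as $s\to0$. The instances in (i) therefore satisfy all of Assumption 1 of [1], with smoothness of $\phi$ read on the feasible set. So no algorithm can guarantee a squared stationarity measure of order better than $N^{-1/(2+\delta)}$ after $N$ calls. Bound (6) of [1] reaches this order, up to logarithms, at $m=T^{\delta/2}$.

The improvement in (ii) has a geometric source. Near every point of $\mathbb R^n$ there is a point at which a quadratic touches $\phi$ from above. There, any sample with a small gap has an accurate gradient. A duality argument combines such points to show that the sampled maximum nearly preserves the Moreau envelope at any given center. Example 1 shows how the link between gaps and gradients breaks at a boundary.

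The lower bounds use a chain of secrets, each of which takes about $\kappa^2$ shares to locate. Every share gives a minorant of $\phi$. On a suitable polytope, most of these minorants are almost exact at each point. On the whole space, small gaps are obtained by averaging many shares. The rare, accurate samples then carry most of the information exactly when $\delta<1$.

**Remark.** If each $\Phi(\cdot,\lambda)$ is $L$-smooth on $\mathbb R^n$, Algorithm 1 is a first-order method. For $\delta<1$ it improves $\epsilon^{-4-2\delta}$ to $\epsilon^{-2-4\delta}$, with no smoothness assumption on $\phi$.

## 4 Scope and Limitations

**Instances.** The hard instances have very large dimension and are only piecewise continuous in $\lambda$. The lower bounds do not cover fixed dimension or objectives with controlled regularity in $\lambda$. Nor do they cover the subclasses in which each $\Phi(\cdot,\lambda)$ is $L$-smooth, or in which $\phi$ is $L$-smooth on the whole space.

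**Oracles.** We count calls and do not charge for the convex subproblem in Algorithm 1. For $\delta\le1$, the lower bound in (ii) also holds for the first-order oracle, but we do not show that it is attained there.

# Appendix

Throughout, $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$. Since $\kappa^2\ge1/c_\delta$, we may assume that $\kappa$ is large.

## A Proof of Theorem 1: Upper Bounds

If $p$ attains the minimum defining $\phi_\nu(\theta)$, then $\nabla\phi_\nu(\theta)=2L(\theta-p)$ [10]. Also $\phi_\nu(0)-\inf\phi_\nu\le\Delta$. By Markov's inequality, it suffices to bound the average of $\mathbb E\|\nabla\phi_\nu(\theta^{(k)})\|^2$ by $\epsilon^2/3$.

At any fixed point, the smallest of $m$ independent gaps has expectation at most
$$\int_0^\infty e^{-m(s/D)^\delta}\,ds=C_\delta Dm^{-1/\delta},\tag{3}$$
which equals $D/m$ when $\delta=1$.

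### A.1 A Technical Lemma

For independent $\lambda_1,\dots,\lambda_m\sim Q$, let $\hat\phi=\max_i\Phi(\cdot,\lambda_i)$ and
$$\mathrm{err}(\theta)=\phi_\nu(\theta)-\min_z\{\hat\phi(z)+L\|z-\theta\|^2\}.$$

**Lemma 2.** *Let $\Theta=\mathbb R^n$ and $\delta\le1$. If $m\ge C_\delta(LD/\epsilon^2)^\delta\rho_\delta(\kappa)$ for a large enough $C_\delta$, then $\mathbb E\,\mathrm{err}(\theta)\le\epsilon^2/(48L)$ for every fixed $\theta$.*

**Proof.** Put $a=1/(600L\kappa^2)$, so that $aL\le1$.

*Step 1: points where gaps control gradients.* Given $x$, let $y$ maximize $\phi(y)-\|y-x\|^2/(2a)$. This is the sup-convolution of [11]. Then $\|y-x\|\le2aK$. With $u=(y-x)/a$, maximality gives
$$\phi(y+h)\le\phi(y)+\langle u,h\rangle+\|h\|^2/(2a)\qquad\text{for all }h\in\mathbb R^n.$$
Let $s_i$ and $g_i$ be the gap and subgradient of sample $i$ at $y$. Since $\Phi\le\phi$, inequality (1) yields $\langle g_i-u,h\rangle\le s_i+\|h\|^2/a$. Taking $h=a(g_i-u)/2$ gives
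$$\|g_i-u\|^2\le4s_i/a.\tag{4}$$

*Step 2: duality.* Suppose that for every $x$ we can form a random convex combination $(\hat s,\hat g)$ of the pairs $(s_i,g_i)$ such that $\mathbb E\hat s\le\bar s$ and $\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\sigma^2$. We claim that
$$\mathbb E\,\mathrm{err}(\theta)\le6aK^2+\bar s+\sigma^2/(2L).\tag{5}$$

By (1), the function
$$\hat\ell_x(z)=\phi(y)-\hat s+\langle\hat g,z-y\rangle-\tfrac L2\|z-y\|^2$$
lies below $\hat\phi$. Since $\|y-x\|\le2aK$, its mean $\ell_x$ satisfies $\ell_x(x)\ge\phi(x)-\bar s-6aK^2$.

Let $\mathbb B$ be the ball of radius $K/L$ around $\theta$. It contains the minimizer in the definition of $\mathrm{err}(\theta)$. Fix $\zeta>\bar s+6aK^2$. By compactness, finitely many points $x$ suffice to have $\max_x\ell_x\ge\phi-\zeta$ on $\mathbb B$. The minimax theorem then gives a deterministic probability vector $(\pi_x)$ such that
$$W(z):=\sum_x\pi_x\ell_x(z)+L\|z-\theta\|^2\ge\phi_\nu(\theta)-\zeta\qquad(z\in\mathbb B).$$

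Let $z^*$ minimize $W$ on $\mathbb B$. Strong convexity gives $W(z)\ge W(z^*)+\frac L2\|z-z^*\|^2$ on $\mathbb B$. The function $\sum_x\pi_x(\hat\ell_x-\ell_x)$ is affine, so write it as $\xi_0+\langle\xi,z-z^*\rangle$. Then $\mathbb E\xi_0=0$, and $\mathbb E\|\xi\|^2\le\sigma^2$ by Jensen's inequality. On $\mathbb B$,
$$\hat\phi(z)+L\|z-\theta\|^2\ge W(z)+\xi_0+\langle\xi,z-z^*\rangle\ge\phi_\nu(\theta)-\zeta+\xi_0-\frac{\|\xi\|^2}{2L}.$$
Minimizing over $z$, taking expectations and letting $\zeta$ decrease proves (5).

*Step 3: the case $\delta<1$.* Use the sample with the smallest gap at $y$. By (3) and (4), we may take $\bar s=C_\delta Dm^{-1/\delta}$ and $\sigma^2=4\bar s/a$. Then (5) is at most $\epsilon^2/(100L)+C_\delta\kappa^2Dm^{-1/\delta}$, which proves the lemma in this case.

*Step 4: the case $\delta=1$.* The randomized probability integral transform of the gap gives uniform variables $Z_i$ on $[0,1]$ such that $s_i\le DZ_i$ and the triples $(s_i,g_i,Z_i)$ are i.i.d. For each integer $j$ with $\sqrt\kappa\le2^j\le\kappa$, let bin $j$ contain the samples with $2^j<mZ_i\le2^{j+1}$. There are $r\asymp\log\kappa$ bins. As $m\ge2\kappa$, the size $n_j$ of bin $j$ is binomial with mean $2^j$.

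If no bin is empty, average within each bin and then across the bins. Otherwise, which has probability at most $re^{-\sqrt\kappa}$, use the sample with the smallest gap. This gives $\mathbb E\hat s\le2D\kappa/m+D/m$.

Let $\bar g=r^{-1}\sum_j\mathbb E[g_1\mid\text{sample 1 is in bin }j]$. Condition on an assignment of the samples with no empty bin. Then $\hat g$ has mean $\bar g$, and by (4) its variance is at most
$$\frac1{r^2}\sum_j\frac{4D\,2^{j+1}}{a\,m\,n_j}.$$
Since $\mathbb E[n_j^{-1};n_j\ge1]\le\mathbb E[2/(n_j+1)]\le2^{1-j}$, we get
$$\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\mathbb E\|\hat g-\bar g\|^2\le\frac{16D}{amr}+4K^2re^{-\sqrt\kappa}.$$
So (5) is at most
$$\frac{\epsilon^2}{100L}+\frac{CD\kappa^2}{m\log\kappa}+\frac{2\epsilon^2}{L}\kappa^2re^{-\sqrt\kappa}.$$
For large $\kappa$ and the stated $m$, this is at most $\epsilon^2/(48L)$. ∎

### A.2 Convergence of Algorithm 1

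Let $\Theta=\mathbb R^n$ and $\delta\le1$. Let $\theta,\theta^+$ be consecutive iterates, $p$ the proximal point of $\theta$, and $\mathcal M$ the maximum of the sampled models. Strong convexity of the subproblem gives
$$\mathcal M(\theta^+)+\tfrac{3L}2\|\theta^+-\theta\|^2+\tfrac{3L}2\|p-\theta^+\|^2\le\mathcal M(p)+\tfrac{3L}2\|p-\theta\|^2.$$
By (2), the first two terms sum to at least $\phi_\nu(\theta)-\mathrm{err}(\theta)$, and $\mathcal M(p)\le\phi_\nu(\theta)-\frac L2\|p-\theta\|^2$. Therefore
$$\phi_\nu(\theta^+)\le\phi(p)+L\|p-\theta^+\|^2\le\phi_\nu(\theta)+\tfrac23\,\mathrm{err}(\theta)-\frac{\|\nabla\phi_\nu(\theta)\|^2}{12L}.$$
Summing and applying Lemma 2 bounds the average squared gradient by $12L\Delta/T+\epsilon^2/6$. With $T=\lceil72L\Delta/\epsilon^2\rceil$, the number of calls is $mT\le C_\delta N_0\rho_\delta(\kappa)$. ∎

### A.3 Convergence of GDRS

For completeness we give the argument of [1] with a constant step size $\eta$. It applies to any closed convex $\Theta$. Let the selected candidate have gap $s$ and subgradient $g$ at $\theta$, and let $\theta^+$ be the projection of $\theta-\eta g$. Keeping the previous candidate in the batch, as GDRS does, can only reduce $s$.

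From (1) and $\phi(p)+L\|p-\theta\|^2\le\phi(\theta)$ we get $\langle g,p-\theta\rangle\le s-\frac L2\|p-\theta\|^2$. Hence
$$\phi_\nu(\theta^+)\le\phi(p)+L\|p-\theta+\eta g\|^2\le\phi_\nu(\theta)-\tfrac\eta4\|\nabla\phi_\nu(\theta)\|^2+2L\eta s+L\eta^2K^2.$$
By (3), the average squared gradient is at most
$$\frac{4\Delta}{\eta T}+C_\delta LDm^{-1/\delta}+4L\eta K^2.$$
Choose $\eta\asymp1/(L\kappa^2)$, $T\asymp\kappa^2L\Delta/\epsilon^2$ and $m\asymp(LD/\epsilon^2)^\delta$ to make each term at most $\epsilon^2/9$. This uses at most $C_\delta N_0\kappa^2$ calls. ∎

## B Proof of Theorem 1: Lower Bounds

It suffices to treat the model oracle. We handle both parts together, writing $b=0$ for the constrained case and $b=1$ for the unconstrained case. The construction is in normalized units and is rescaled in B.6.

Fix a power of two $d\ge4$, a number of stages $1\le T\le d$, and a small $q>0$. Put $\gamma=\min\{d^{-1},d^{-1/\delta}\}$ if $b=0$, and $\gamma=d^{-1}$ if $b=1$. Let $M$ be a multiple of $d$ with $\sqrt{d/M}\le\gamma/2$.

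### B.1 Shares That Never Underestimate

Let $\Sigma$ be a large finite alphabet. A *secret* $w=(w_S)_{S\subseteq[M]}$ assigns a symbol of $\Sigma$ to every subset of $[M]$. *Share $j$* consists of the symbols $w_S$ with $j\in S$. Indexing symbols by sets of parties is the device of replicated secret sharing [12]. The following embedding turns it into one-sided gradient noise.

Write $w{\uparrow}S=(w_{S'})_{S'\supseteq S}$. Let $\mu$ be the law of a random subset of $[M]$ that contains each element independently with probability $1/d$. Take orthonormal vectors $\mathbf e_{S,a}$, one for each set $S$ and each possible value $a$ of $w{\uparrow}S$. Define
$$e(w)=\sum_S\sqrt{\mu(S)}\,\mathbf e_{S,w\uparrow S},\qquad e_j(w)=d\sum_{S\ni j}\sqrt{\mu(S)}\,\mathbf e_{S,w\uparrow S},\qquad e_J=\frac1{|J|}\sum_{j\in J}e_j.$$
Share $j$ determines $e_j(w)$. Let $Y$ be the convex hull of $0$ and all the vectors $e(w)$.

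**Lemma 3.**

(a) *$\|e(w)\|=1$, $\|e_J(w)\|^2\le d$, and $\|e_J(w)-e(w)\|^2\le d/|J|$.*

(b) *For $y\in Y$, we have $0\le\langle e(w),y\rangle\le\langle e_J(w),y\rangle\le1$.*

(c) *Let $w$ be uniform, conditioned on the shares in a possibly empty set $J$ with $|J|\le d/256$. If $\|x\|\le2$, then $\mathbb P[\langle e(w),x\rangle>1/4]\le256/|\Sigma|$.*

**Proof.** (a) We have $\|e\|^2=\langle e,e_j\rangle=1$, $\|e_j\|^2=d$, and $\langle e_j,e_l\rangle=1$ for $j\ne l$. So the vectors $e_j-e$ are orthogonal, each with squared norm $d-1$.

(b) It suffices to take $y=e(v)$ and $J=\{j\}$. The family $\mathcal A=\{S:v{\uparrow}S=w{\uparrow}S\}$ is closed under taking supersets. Hence, for $S\sim\mu$,
$$\langle e(w),e(v)\rangle=\mathbb P[S\in\mathcal A]\le\mathbb P[S\cup\{j\}\in\mathcal A]=\mathbb P[S\in\mathcal A\mid j\in S]=\langle e_j(w),e(v)\rangle.$$

(c) The sets meeting $J$ have $\mu$-measure at most $1/256$, so they contribute at most $1/8$ to the inner product. By Cauchy–Schwarz, the other sets contribute at most $(\sum_{S\cap J=\emptyset}x_{S,w\uparrow S}^2)^{1/2}$. For these sets $w_S$ is still uniform, so the sum has expectation at most $4/|\Sigma|$. Markov's inequality finishes the proof. ∎

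### B.2 The Chain

The use of a chain and of a soft projection follows [13]. Placing the noise only at the current link follows [7].

**Scores.** Fix secrets $w_1,\dots,w_T$. Write $\theta=(\theta_1,\dots,\theta_T)$ and $X=Y^T$. Define a convex set $U$ and functions $P_a$ as follows.

- If $b=0$, let $\Theta=U=X$ and $P_a(x)=\langle a,x\rangle$.
- If $b=1$, let $\Theta$ be the whole space, $U=\{\theta:\operatorname{dist}(\theta,X)\le d^{-1/2}\}$, and $P_a(x)=\max_{y\in Y}\{\langle a,y\rangle-\frac d2\|y-x\|^2\}$.

In both cases $P_a$ is concave and $C^1$, with
$$\|\nabla P_a(x)\|\le\|a\|+d\operatorname{dist}(x,Y).\tag{6}$$
For $b=1$ this holds because $\nabla P_a(x)=d(\Pi_Y(x+a/d)-x)$.

Put $P_t=P_{e(w_t)}(\theta_t)$ and $P_{t,J}=P_{e_J(w_t)}(\theta_t)$. By Lemma 3(b), $-\frac12\le P_t\le P_{t,J}\le1$ on $U$.

For $k$ dividing $d$, partition $[M]$ into intervals of length $k$, called *$k$-sets*. For every $\theta\in U$ and every $t$, at least half of the $k$-sets $J$ satisfy
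$$P_{t,J}-P_t\le\gamma+\frac b{2k}.\tag{7}$$
To see this, let $y\in Y$ be the maximizer defining $P_t$, or $y=\theta_t$ if $b=0$. Strong concavity (for $b=1$) and Lemma 3(a) give $P_{t,J}-P_t\le\langle e_J-e,y\rangle+b/(2k)$. The inner products are nonnegative, and their average over $J$ is $\langle e_{[M]}-e,y\rangle\le\sqrt{d/M}\le\gamma/2$. Markov's inequality gives (7).

**Gates.** Let $\mathrm{clip}$ be a radial $C^2$ map into the ball of radius $2$ that is the identity on the ball of radius $3/2$, with first and second derivatives bounded by $C$. Put
$$u_0=1,\qquad u_t=\langle e(w_t),\mathrm{clip}(\theta_t)\rangle\in[-2,2].$$
Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=3$ on $[\frac34,\infty)$. Fix a smooth nonincreasing $\Gamma$ with $\Gamma(0)=4$ and $\Gamma=0$ on $[\frac1{100},\infty)$. For a truncation index $\tau\in\{1,\dots,T+1\}$, set
$$\Psi_t=\Psi(u_{t-1})\,\mathbf 1\{t\le\tau\},\qquad G_t=\Gamma\Big(\sum_{t\le l<\tau}(u_l-\tfrac14)_+^2\Big).$$

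**Links.** The function
$$\chi(A,\psi)=-3\psi+\tfrac12(\psi-2-A)_+^2$$
is convex, and nonincreasing in $A$. On the range $A\ge-2$, $0\le\psi\le3$, it has these properties:

- Both partial derivatives lie in $[-3,0]$, and $-3\psi\le\chi\le0$.
- Changing $A$ changes $\chi$ by at most $9/2$.
- For $A\ge1$, it does not depend on $A$.

Let $h$ be concave, nondecreasing and $C^1$, with $h(z)=z$ for $z\le0$ and $h(z)=\gamma$ for $z\ge2\gamma$. Each stage has a *type* $\omega_t$, which determines
$$A_t=\begin{cases}P_t,&\omega_t=\text{exact},\\ P_{t,J}+h(P_t+G_t-P_{t,J}),&\omega_t=J\subseteq[M],\\ P_t+G_t,&\omega_t=\text{blank}.\end{cases}$$
On $U$ we have $A_t\ge P_t$, with equality if $G_t=0$. For type $J$ we also have $A_t\le P_{t,J}+\gamma$. We say that the three types *show* all of $w_t$, the shares in $J$, and nothing, respectively.

Define
$$H^\tau_\omega=\sum_{t=1}^T\chi(A_t,\Psi_t)\ \text{ on }U,\qquad F^\tau=\sum_{t=1}^T\chi(u_t+G_t,\Psi_t)\ \text{ on the whole space}.$$
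If $b=0$, let $V^\tau_\omega=H^\tau_\omega$. If $b=1$, let
$$B^\tau=F^\tau+C_0\sqrt d\,\operatorname{dist}(\cdot,X)-16,\qquad V^\tau_\omega=\begin{cases}\max\{H^\tau_\omega,B^\tau\}&\text{on }U,\\ B^\tau&\text{off }U,\end{cases}$$
where $C_0\ge32$ is an absolute constant chosen below. We omit $\tau$ when $\tau=T+1$, and write $\omega=*$ when all types are exact. Note that $V_\omega\le V_*$.

### B.3 Properties of the Chain

**Lemma 4.** *There are absolute constants $L_0,K_0,\epsilon_0>0$ such that the following hold on $\Theta$.*

(a) *Each $V^\tau_\omega$ is $K_0\sqrt d$-Lipschitz and $(L_0/2)$-weakly convex, and $V_*(0)-\inf V_*\le25T$. If $b=0$, then $V_\omega$ is $C^1$ and $V_*$ is $L_0$-smooth.*

(b) *If $u_l(\theta)\le\frac14$ for all $l\ge\tau$, then $|V^\tau_\omega(z)-V_\omega(z)|\le\frac{L_0}4\|z-\theta\|^2$ for all $z$.*

(c) *For $\tau\le T$, the function $V^\tau_\omega$ is determined by $w_1,\dots,w_{\tau-1}$, the types $\omega_1,\dots,\omega_\tau$, and what $\omega_\tau$ shows of $w_\tau$.*

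(d) *If $u_T(\theta)\le\frac14$, then $\|\nabla(V_*)_{1/(2L_0)}(\theta)\|>\epsilon_0$.*

**Proof.** Call
$$f=1+\max\{l<\tau:u_l(\theta)\ge\tfrac25\}$$
the *frontier* of $\theta$. In a neighborhood of $\theta$,
$$G_t=0\ \text{ for }t<f,\qquad\Psi_t=0\ \text{ for }t>f.\tag{8}$$
So near $\theta$ in $U$, every summand of $H^\tau_\omega$ with $t\ne f$ equals $\chi(P_t,\Psi_t)$. Likewise, every summand of $F^\tau$ with $t\ne f$ equals $\chi(u_t,\Psi_t)$. If $f=T+1$, there is no exceptional summand.

(a) The functions $\Psi_t$ and $G_f$ have $C$-bounded, $C$-Lipschitz gradients. For $G_f=\Gamma(R)$, this holds because $\|\nabla R\|\le C\sqrt R$, the gradient of $R$ is $C$-Lipschitz, and $\Gamma'$ vanishes for $R\ge1/100$. By (6), (8) and $T\le d$, it follows that $H^\tau_\omega$ is $C\sqrt d$-Lipschitz on $U$.

For weak convexity, treat $\Psi_1,\dots,\Psi_T$ and $G_f$ as free variables in the local expression given by (8). The map $(x,y)\mapsto x+h(y-x)$ is concave and nondecreasing in each argument, so $A_f$ is concave in $(\theta,G_f)$. The local expression is therefore jointly convex, and its partial derivatives in the free variables are at most $3$ in absolute value at their actual values. Each $\Psi_t$ depends on its own block, so the linearization errors of all these variables between two points $z,z'$ sum to at most $C\|z-z'\|^2$. Thus $H^\tau_\omega$ is locally $C$-weakly convex, and hence $C$-weakly convex on the convex set $U$.

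By (8), $F^\tau$ is $C$-smooth and its gradient in each block has norm at most $C$. The same reasoning shows that $V_*$ is $C$-smooth when $b=0$. In that case $V_\omega$ is a composition of $C^1$ functions.

If $b=1$, write $r_t=\operatorname{dist}(\theta_t,Y)$. On $U$,
$$u_t-r_t-\tfrac d2r_t^2\le P_t\le u_t+\tfrac1{2d}.\tag{9}$$
Since $\sum_t r_t^2\le1/d$ and $T\le d$, this gives $\sum_t|P_t-u_t|\le2$. Hence $|H^\tau_\omega-F^\tau|\le\frac92+\frac92+6=15$ on $U$. It follows that $B^\tau<H^\tau_\omega$ on $X$ and $B^\tau>H^\tau_\omega$ on the boundary of $U$. So $V^\tau_\omega$ is locally either $B^\tau$ or $\max\{H^\tau_\omega,B^\tau\}$, and it inherits the Lipschitz and weak convexity bounds.

Finally, $V_*(0)\le0$ and $V_*\ge-9T-16$.

(b) Let $R=\sum_{l\ge\tau}(u_l(z)-\frac14)_+^2$, so that $R\le C\|z-\theta\|^2$. Compare the truncated and untruncated sums at $z$.

A summand with $t>\tau$ vanishes in the truncated sum. In the other sum, its size is at most $3\Psi(u_{t-1})\le144(u_{t-1}-\frac14)_+^2$.

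For $t\le\tau$, let $f$ be the frontier of $z$ for the index $\tau$. Both versions of $G_t$ vanish for $t<f$, and both versions of $\Psi_t$ vanish for $f<t\le\tau$. The two versions of $G_f$ differ by at most $CR$.

So truncation changes each of $H_\omega$ and $F$ by at most $CR$. The same then holds for $V_\omega$.

(c) The summands with $t<\tau$ involve only the listed data, and those with $t>\tau$ vanish. At $t=\tau$ we have $G_\tau=4$. For type $J$ this gives $A_\tau=P_{\tau,J}+\gamma$, which depends on $w_\tau$ only through the shares in $J$. For the blank type, and in $F^\tau$, the first argument of $\chi$ exceeds $1$ and has no effect. The exact type shows all of $w_\tau$.

(d) Suppose that the gradient has norm at most $\epsilon_0$, and let $p$ be the proximal point of $\theta$. Then $\|p-\theta\|\le\epsilon_0/(2L_0)$, so $u_T(p)<\frac34$ if $\epsilon_0$ is small. Optimality of $p$ gives $V_*'(p;v)\ge-\epsilon_0\|v\|$ for every feasible direction $v$. For a contradiction, it is enough to find a feasible direction of norm at most $4$ with derivative at most $-1/128$.

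First let $p\in X$ if $b=0$, or $p\in\operatorname{int}U$ if $b=1$. Let $t$ be the first index with $u_t(p)<\frac34$. Let $v$ equal $e(w_t)-p_t$ in block $t$ and zero elsewhere, so $\|v\|\le\frac52$. At $p$ we have $\Psi_t=3$ and $P_t\le\frac78$, using (9) if $b=1$. Thus $\partial_A\chi\le-\frac18$ in summand $t$.

The concave function $P_t$ equals $1$ at $e(w_t)$, so it increases along $v$ at rate at least $\frac18$. Also $u_t$ increases, which cannot increase the next summand. Hence $H_*'(p;v)\le-1/64$. This settles the case $b=0$. It also settles $b=1$ when $p\in X$, since $V_*=H_*$ near such a point.

Now let $b=1$ and $p\notin X$. Let $v'$ be the unit vector from $p$ toward its projection on $X$. With $C\ge1$ independent of $C_0$,
$$B'(p;v')\le-(C_0-C)\sqrt d.$$
If $p\notin\operatorname{int}U$, then $V_*=B$ near $p$, and $v'$ is the required direction once $C_0\ge C+1$.

Otherwise $H_*'(p;v')\le C\sqrt d$. Also $B'(p;v)\le C$, because the distance to $X$ does not increase along $v$. Both functions are differentiable at $p$. Along $v+v'/(128C\sqrt d)$, the derivative of $H_*$ is at most $-1/128$, and that of $B$ is at most $C-(C_0-C)/(128C)$. We choose $C_0$ so that the latter is at most $-1$. ∎

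### B.4 The Inner Variable and the Oracle

Let $\mathcal K=\{1\}$ if $b=0$, and $\mathcal K=\{1,2,4,\dots,d\}$ if $b=1$. A random type is drawn as follows.

- It is exact with probability $2q(9\gamma)^\delta$.
- For each $k\in\mathcal K$, it is a uniformly chosen $k$-set with probability $4q(18/k)^\delta$.
- Otherwise it is blank.

This is a valid distribution when $q$ is below a constant depending only on $\delta$.

Let $Q$ be uniform on $[0,1]$, and treat $\lambda=1$ as $\lambda=0$. Divide $[0,1)$ into $I$ equal half-open cells, and give each cell an independent random type at each stage. Call this table *balanced* if, at every stage, every type occurs with frequency at least half its probability. For large $I$, the table is balanced with probability at least $0.99$.

Let $\omega(\lambda)$ be the type vector of the cell containing $\lambda$, and let $\{\cdot\}$ denote the fractional part. Define
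$$\Phi(\theta,\lambda)=V_{\omega(\lambda)}(\theta)-\gamma\{I\lambda\}^{1/\delta}.$$

**Lemma 5.** *If the table is balanced, then $\phi=V_*$. Moreover, for all $\theta\in\Theta$ and $s>0$,*
$$\min\{1,qs^\delta\}\le Q\{\mathrm{gap}(\theta,\cdot)\le s\}\le(s/\gamma)^\delta.$$

**Proof.** By (8), $V_\omega(\theta)$ depends only on the type at the frontier $f$ of $\theta$. It equals $V_*(\theta)$ if that type is exact or if $f=T+1$. Hence $\phi=V_*$. The gap is at least the offset $\gamma\{I\lambda\}^{1/\delta}$, which gives the upper bound.

Taking a maximum with $B$ cannot increase a gap. So the gap is always at most $\frac92+\gamma$, which settles $s\ge9$.

For $s<9\gamma$, the cells with $V_\omega(\theta)=V_*(\theta)$ contribute measure at least $q(9\gamma)^\delta\min\{1,s/\gamma\}^\delta\ge qs^\delta$.

Finally let $9\gamma\le s<9$. If $f=T+1$, every gap is at most $\gamma$. Otherwise, by (7), for each $k\in\mathcal K$ there are cells of total measure at least $q(18/k)^\delta$ on which
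$$\mathrm{gap}\le3(A_f-P_f)+\gamma\le7\gamma+\frac{3b}{2k}.$$
If $b=0$, take $k=1$. If $b=1$, take $k\in\mathcal K$ with $9/k\le s<18/k$. In both cases these gaps are at most $s$, and the measure is at least $qs^\delta$. ∎

At a query $(\theta,\lambda)$, the oracle sets $\tau=1+\max\{l\le T:u_l(\theta)>\frac14\}$ and returns
$$\mathcal M_{\theta,\lambda}(z)=V^\tau_{\omega(\lambda)}(z)+\tfrac{L_0}4\|z-\theta\|^2-\gamma\{I\lambda\}^{1/\delta}.\tag{10}$$
It also returns the value of this function at $\theta$ and its least-norm subgradient there. By Lemma 4(a,b), this is a valid model oracle with $L=L_0$ and $K=K_0\sqrt d$.

### B.5 Counting Queries

Give a type cost $d$ if it is exact, $k$ if it is a $k$-set, and $0$ if it is blank. By the choice of $\gamma$, the mean cost $\bar c$ satisfies
$$\bar c\le C_\delta q\quad(b=0),\qquad\bar c\le C_\delta q\sum_{k\in\mathcal K}k^{1-\delta}\quad(b=1).\tag{11}$$

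**Lemma 6.** *Let $|\Sigma|$ be large enough and $N\le Td/(2560\,\bar c)$. For every algorithm making at most $N$ calls, there are secrets and a balanced table on which its output satisfies $u_T\le\frac14$ with probability at least $0.88$.*

**Proof.** Draw the secrets uniformly and independently of each other and of the table. We run the algorithm against a simulator that uncovers types and symbols only as needed. The simulator keeps a current stage $t$, initially $1$, and a counter, initially $0$. It knows all secrets before stage $t$. It handles a query $(\theta,\lambda)$ as follows.

1. Uncover the types of the cell of $\lambda$ at stages up to $t$. If the type at stage $t$ is newly uncovered, add its cost to the counter and uncover what it shows of $w_t$.
2. Answer by (10) with $\tau=1+\max\{l<t:u_l(\theta)>\frac14\}$. By Lemma 4(c), this uses only uncovered data.
3. If the counter exceeds $d/256$, uncover $w_t$, increase $t$ by one and reset the counter. Stop if $t=T+1$.

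Whenever a query or the output is chosen, at most $d/256$ shares of $w_t$ have been uncovered, and nothing of the later secrets. Given the history and the algorithm's random seed, the remaining symbols are independent and uniform. Apply Lemma 3(c) to $x=\mathrm{clip}(\theta_l)$ for each $l\ge t$. Except with probability $256T(N+1)/|\Sigma|\le0.01$, every query and the output satisfy $u_l\le\frac14$ for all $l$ from the current stage on. On this event, the simulator's answers agree with those of the true oracle.

A newly uncovered type at the current stage is independent of the history. So the expected total cost is at most $N\bar c$. Reaching $t=T+1$ requires a total cost above $Td/256$, which has probability at most $0.1$.

Therefore, with probability at least $0.88$, the table is balanced and the true output has $u_T\le\frac14$. Averaging over instances gives the claim. ∎

### B.6 Rescaling

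Replace $\Phi(\theta,\lambda)$ by $\alpha\Phi(\theta/\beta,\lambda)$, and scale the domain and the models in the same way. Choose $\alpha/\beta=\epsilon/\epsilon_0$ and $\alpha/\beta^2=L/L_0$, so that $\alpha\asymp\epsilon^2/L$. Let $d$ be the largest power of two not exceeding $(\epsilon_0\kappa/K_0)^2$, and set
$$T=\min\Big\{d,\Big\lfloor\frac\Delta{25\alpha}\Big\rfloor\Big\},\qquad q=\Big(\frac\alpha D\Big)^\delta.$$
For small $c_\delta$ these parameters are admissible. We have $d\asymp\kappa^2$, and $T\asymp L\Delta/\epsilon^2$ because $L\Delta\le K^2$. Hence $T/q\asymp N_0$.

By Lemmas 4(a) and 5, every balanced instance satisfies Assumption 1. By Lemmas 4(d) and 6, the complexity is at least $Td/(2560\,\bar c)$.

If $b=0$, then (11) makes this at least of order $N_0\kappa^2$. The smoothness claims in part (i) follow from Lemma 4(a). Restricting to the linear span of $X$ makes the polytope full-dimensional.

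If $b=1$, the sum in (11) has order $d^{1-\delta}$, $\log d$ or $1$, according as $\delta<1$, $\delta=1$ or $\delta>1$. The complexity is then at least of order $N_0\rho_\delta(\kappa)$. This completes the proof of Theorem 1. ∎
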